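# A NOTE ON LAGRANGIAN MULTIPLIERS AFTER CORRECTION ON A SET OF SMALL MEASURE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

**1.1.** This note gives an existence theorem for Lagrangian multipliers in function spaces whose positive orthant may have no interior. Hurwicz and Uzawa [12] left open whether a regular concave program with constraints in $(L_p)$ must have a saddle-point. Taken literally, the question has a negative answer (see 1.3). We show that, for $p\ge1$, the failure can be confined to a set of arbitrarily small measure.

Suppose that a concave program is feasible and regular, and that its value stays finite when the constraint is relaxed. Then an exact continuous multiplier exists after the constraint has been relaxed on such a set, by a function of arbitrarily small norm. As in [12], the domain carries no topology, and no closedness or compactness is assumed. The theorem holds in every Banach function space, and its hypotheses are necessary in the sense explained in 2.3. It fails in $(L_p)$, $p<1$, and in the space $(S)$ of measurable functions, even if arbitrary measurable densities are admitted as multipliers.

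We also obtain a Lusin-type form of the Bishop–Phelps theorem for closed convex sets with free disposal. Finally, we show that finite exchange economies in $(L_p)$, $1<p<\infty$, with continuous, convex, strictly monotone preferences and positive endowments, have competitive equilibria after a correction of the same kind.

**1.2.** Let $(T,\mu)$ be a probability space. By a *Banach function space* we mean a Banach space $Z$ of classes of measurable functions such that

- if $z\in Z$, $y$ is measurable and $|y|\le|z|$, then $y\in Z$ and $\|y\|\le\|z\|$;
- $Z$ contains the constants, and $\int|z|\,d\mu\le\|z\|$ for all $z\in Z$.

This covers $(L_p)$, $1\le p\le\infty$, and, after a change of units, $(\ell_p)$, $1\le p<\infty$.¹ We write $P$ for the positive orthant of $Z$ and identify numbers with constant functions. A symbol such as $z^*$ denotes a continuous linear functional.

A *concave program* consists of a convex subset $X$ of a linear space and concave functions $f:X\to\mathbb R$, $g:X\to Z$. (Vector-valued $f$ are treated in 3.1.) Its value function

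$$v(z)=\sup\{f(x):x\in X,\ g(x)+z\ge0\},\qquad \sup\emptyset=-\infty,$$

is concave and non-decreasing. We call $h\in P$ an *$\varepsilon$-correction* if

$$\|h\|<\varepsilon\quad\text{and}\quad\mu\{h>0\}<\varepsilon .$$

The Lagrangian for the corrected constraint $g(x)+h\ge0$ is

$$\Phi_h(x,z^*)=f(x)+z^*[g(x)+h].\tag{1}$$

A functional $z^*\ge0$ is a *multiplier at $h$* if $v(h)$ is finite and

$$\sup_{x\in X}\Phi_h(x,z^*)=v(h).\tag{2}$$

The non-negative saddle-points of $\Phi_h$ are exactly the pairs consisting of a solution of the corrected program and a multiplier at $h$.

We call the program *closed* if the set

$$\{(y,z):y\le f(x),\ z\le g(x)\text{ for some }x\in X\}\tag{3}$$

is closed. For closed programs every finite value $v(h)$ is attained, so a multiplier always yields a saddle-point.

Our two hypotheses are

**(F)** $v(0)>-\infty$, and $v(z)<\infty$ for all $z\in Z$;

**(R₀)** for every $\varepsilon>0$ there is an $x\in X$ with $\mu\{g(x)\le0\}<\varepsilon$.

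Condition (F) holds, for instance, for every feasible program with $f$ bounded above. For feasible programs, (R₀) is weaker than the regularity condition of [12], namely

**(R″)** for every non-null $z^*\ge0$ there is an $x\in X$ with $z^*[g(x)]>0$.

**1.3.** Two examples of a familiar kind show that some correction is needed. In both, $X=[-1,2]$, $f(x)=x$ and $1\le p<\infty$.

First, let $Z=(L_p)$ on $[0,1]$ and $g(x)(t)=t-x$. The solution is $x_0=0$. Since $g(x_0)>0$ almost everywhere, (R″) holds. A multiplier would have to vanish at $g(x_0)$, and hence be null. This is impossible because $f(2)>f(0)$. After the correction $h(t)=(\delta-t)^+$, $0<\delta<1$, however, the density $\delta^{-1}1_{[0,\delta]}$ is a multiplier.

Second, let $Z=(\ell_p)$ and $g_i(x)=2^{-i}(1/i-x)$. The same reasoning shows that (R″) holds and that there is no multiplier. Thus $(\ell_p)$ is no better off than $(L_p)$, contrary to what is stated in [12].²

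**1.4.** Multipliers for the uncorrected program are known to exist when $0$ is interior to $g(X)-P$ (cf. Robinson [17]). They also exist under quasi-interior conditions when only finitely many constraints are dualized (Borwein and Lewis [6]). In spaces of bounded functions Slater's condition suffices, but the multiplier may be only finitely additive; Martin, Ryan and Stern [14] discuss this difficulty. The purely finitely additive part lives on sets of small measure (Yosida and Hewitt [19]), which suggests where a correction should be sought.

The closest general results are the density theorems of Bishop and Phelps [5] and of Brøndsted and Rockafellar [7]. If $v$ is upper semicontinuous, they give a multiplier after a perturbation of small norm. Kardaras [13] has an analogue for bounded convex sets of non-negative random variables. These theorems need a closedness assumption, and the perturbation may affect every constraint. Without closedness, monotone concave functions are known to have supergradients at interior points of their domain (Biagini and Frittelli [4]), but here that interior may be empty.

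**1.5.** Our starting point is an elementary count, familiar for finitely many constraints from support vector methods [18]. Suppose that violations of the constraint are charged at the rate $K$ and that the penalized problem has a solution. Then its multiplier equals $K$ wherever the constraint is violated, and Chebyshev's inequality bounds the measure of that set.

In our setting the penalized problem need not have a solution, and nearly optimal points may violate every constraint. Nor is $v$ semicontinuous, as Ekeland's principle [10] would require. We therefore construct $h$ as the sum of a series of non-negative terms, so that monotonicity replaces semicontinuity.

The difficulty is that each term might use up the whole allowance of measure. We avoid this by taking only *half* of each nearly optimal step. This forces all later dual solutions to remain large on the sets used earlier, and a single Chebyshev estimate then controls the union of all these sets.

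## 2. A Theorem on Corrected Programs.

**2.1. Theorem 1.** *Let $Z$ be a Banach function space, and let a concave program with constraints in $Z$ satisfy* (F) *and* (R₀). *Then for every $\varepsilon>0$ there exist an $\varepsilon$-correction $h$ and a multiplier at $h$.*

*Suppose further that $Z=(L_1)$, that $f\le a$ on $X$, and that $g(x_*)\ge c$ for some $x_*\in X$ and some constant $c>0$. Then, whenever*

$$K>\frac{a-f(x_*)}{c\,\varepsilon},\tag{4}$$

*there exist $h\in P$ with $\mu\{h>0\}<\varepsilon$ and a multiplier at $h$ whose density is at most $K$.*

**2.2. Proof of the Theorem.** We begin with two reductions.

**Lemma 1.** *If $v(0)>-\infty$ and* (R₀) *holds, then for every $\varepsilon>0$ there are an $\varepsilon$-correction $b$ and a constant $c>0$ with $v(b-c)>-\infty$.*

*Proof.* Choose $x\in X$ and $c'>0$ with $\mu\{g(x)<c'\}<\varepsilon$, and put $k=(c'-g(x))^+$. Then $v(k-c')\ge f(x)$. By concavity, $v(\theta k-\theta c')>-\infty$ for $0<\theta\le1$. Take $b=\theta k$ and $c=\theta c'$ with $\theta$ small. ∎

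The sum of two $\varepsilon/2$-corrections is an $\varepsilon$-correction, and replacing $g$ by $g+b$ preserves (F). We may therefore assume that

$$v(-c)>-\infty\quad\text{for some constant }c>0.\tag{5}$$

Next, $v$ is bounded above on the positive part of the unit ball, by the usual automatic continuity argument. Otherwise there would be $z_n\ge0$ with $\|z_n\|\le1$ and $v(z_n)\ge v(0)+4^n$. Then $z=\sum2^{-n}z_n$ would satisfy $v(z)\ge v(2^{-n}z_n)\ge v(0)+2^n$ for all $n$, contradicting (F). Concavity along rays now gives constants $a$ and $C\ge0$ such that

$$v(z)\le a+C\|z\|\qquad(z\in P).\tag{6}$$

If $f\le a$, we may take $C=0$.

**Proposition.** *Assume* (5) *and* (6). *Let $K,M,\delta$ be positive, with $M\ge2C$. Then there exist $h\in P$ and a multiplier at $h$ of the form*

$$z^*(z)=\int\varphi z\,d\mu+\beta(z),\qquad 0\le\varphi\le K,\quad\beta\ge0,\quad\|\beta\|\le M,\tag{7}$$

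*such that*

$$\|h\|\le\frac{2(a-v(0)+\delta)}{M},\qquad
\mu\{h>0\}\le\frac{a-v(-c)+\delta}{cK}+\frac{\delta}{K}+\delta .\tag{8}$$

The first assertion of the Theorem follows by taking $K$ and $M$ large and $\delta$ small. For the second, no preliminary correction is needed, since $v(-c)\ge f(x_*)$. We apply the Proposition with $C=0$, with $M$ and $\delta$ small, and with $K-M$ in place of $K$.

It remains to prove the Proposition.

*The penalized problem.* Let $D$ be the set of pairs $d=(\varphi,\beta)$ as in (7), and write $z_d^*$ for the corresponding functional. The set $D$ is convex, and it is compact in the product of the weak\* topologies of $L_\infty$ and $Z^*$. Put

$$\Gamma(d)=\sup_{x\in X}\Phi_0(x,z_d^*),\qquad N(k)=K\int k\,d\mu+M\|k\|\quad(k\in P).$$

The function $\Gamma$ is convex and lower semicontinuous, and

$$v(z)\le\Gamma(d)+z_d^*(z)\qquad(z\in Z,\ d\in D).\tag{9}$$

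We also have $\min_{d}z_d^*(z)=-N(z^-)$. To attain this minimum, take $\varphi=K1_{\{z<0\}}$, and use the Hahn–Banach theorem to find $\beta$ with $\beta(y)\le M\|y^+\|$ for all $y$ and equality at $y=-z$.

For $b\in P$ define

$$W(b)=\sup_{k\in P}\,[v(b+k)-N(k)].$$

By (6), $v(b)\le W(b)\le a+C\|b\|$. For a given $x$, the best choice of $k$ is $(g(x)+b)^-$. Hence $W(b)=\sup_x\min_d\Phi_b(x,z_d^*)$.

Fan's minimax theorem [11] permits the interchange of these operations for a function that is concave in $x$ on a convex set, and convex and continuous in $d$ on a compact convex set. Thus

$$W(b)=\min_{d\in D}\,[\Gamma(d)+z_d^*(b)].\tag{10}$$

In particular,

$$W(b+k)\le W(b)+N(k)\qquad(k\in P).\tag{11}$$

We measure the non-optimality of $d$ in (10) by

$$\Delta_b(d)=\Gamma(d)+z_d^*(b)-W(b)\ge0.$$

The set $D_b=\{d:\Delta_b(d)=0\}$ is non-empty, convex and compact.

**Lemma 2.** *Given $b\in P$ and $\sigma>0$, there are a measurable set $S$ and a number $\tau>0$ such that*

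(i) *$\int_S(K-\varphi)\,d\mu\le\sigma$ whenever $d=(\varphi,\beta)\in D$ and $\Delta_b(d)\le\tau$;*

(ii) *for every $\eta>0$ there is a $k\in P$ with*

$$v(b+k)-N(k)\ge W(b)-\eta,\qquad\mu(\{k>0\}\setminus S)\le\eta.$$

*Proof.* Choose $d_1,d_2,\dots\in D_b$ along which $\mu\{\varphi=K\}$ tends to its infimum over $D_b$. Put $\bar d=(\bar\varphi,\bar\beta)=\sum2^{-j}d_j\in D_b$ and $S=\{\bar\varphi=K\}$. Since $S=\bigcap_j\{\varphi_j=K\}$, the infimum is attained at $\bar d$.

For any $d\in D_b$, the midpoint of $d$ and $\bar d$ belongs to $D_b$. Minimality therefore forces $\varphi=K$ almost everywhere on $S$. It follows that the lower semicontinuous function $\Delta_b$ is strictly positive on the compact set $\{d:\int_S(K-\varphi)\,d\mu\ge\sigma\}$. Hence it exceeds some $\tau>0$ there. This proves (i).

For (ii), choose $k_n\in P$ with $v(b+k_n)-N(k_n)\to W(b)$. By (9), $v(b+k_n)\le W(b)+z^*_{\bar d}(k_n)$. Consequently

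$$\int(K-\bar\varphi)k_n\,d\mu\le N(k_n)-z_{\bar d}^*(k_n)\le W(b)-[v(b+k_n)-N(k_n)]\to0 .$$

Thus $k_n\to0$ in measure outside $S$.

For $0<\theta<1$ put $k=((1-\theta)k_n-\theta c)^+$. Then

$$b+k\ge(1-\theta)(b+k_n)+\theta(-c),\qquad N(k)\le(1-\theta)N(k_n),$$

and therefore

$$v(b+k)-N(k)\ge(1-\theta)[v(b+k_n)-N(k_n)]+\theta v(-c).$$

Moreover, $\{k>0\}\subseteq\{k_n>\theta c\}$. In view of (5), both requirements of (ii) are met if we first take $\theta$ small and then $n$ large. ∎

*Construction of $h$.* Let $b_0=0$. Given $b_n$, apply Lemma 2 with $\sigma=2^{-n-1}\delta$ to obtain $S_n$ and $\tau_n$. Let $k_n$ be given by (ii) for

$$\eta_n=4^{-n-1}\min(\delta,\tau_0,\dots,\tau_n),$$

and set

$$b_{n+1}=b_n+\tfrac12k_n .$$

We write $\Delta_n$ for $\Delta_{b_n}$ and put $\gamma_n=W(b_n)-v(b_n)\ge0$. The choice of $k_n$ gives

$$v(b_n+k_n)\ge W(b_n)+N(k_n)-\eta_n.\tag{12}$$

We draw three consequences from (12). First,

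$$W(b_{n+1})\ge v(b_n+k_n)-\tfrac12N(k_n)\ge W(b_n)+\tfrac12N(k_n)-\eta_n.\tag{13}$$

Second, by concavity, (12) and (11),

$$v(b_{n+1})\ge W(b_n)+\tfrac12N(k_n)-\tfrac12(\gamma_n+\eta_n)\ge W(b_{n+1})-\tfrac12(\gamma_n+\eta_n).$$

Hence $\gamma_{n+1}\le\frac12(\gamma_n+\eta_n)$, and so $\gamma_n\to0$.

Third, for every $d\in D$, (9), (12) and (11) give

$$\begin{aligned}\Gamma(d)+z_d^*(b_{n+1})&=\tfrac12[\Gamma(d)+z_d^*(b_n)]+\tfrac12[\Gamma(d)+z_d^*(b_n+k_n)]\\
&\ge\tfrac12[W(b_n)+\Delta_n(d)]+\tfrac12v(b_n+k_n)\\
&\ge W(b_{n+1})+\tfrac12[\Delta_n(d)-\eta_n].\end{aligned}$$

That is,

$$\Delta_n(d)\le2\Delta_{n+1}(d)+\eta_n.\tag{14}$$

Summing (13), we obtain

$$\tfrac12\sum_{j<n}N(k_j)\le a+C\|b_n\|-v(0)+\delta.$$

Since $M\ge2C$, we have $C\|b_n\|\le\frac14\sum_{j<n}N(k_j)$. Therefore $\sum_jN(k_j)\le4(a-v(0)+\delta)$. It follows that $b_n$ increases, and converges in norm, to

$$h=\tfrac12\sum_jk_j\in P,$$

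and that $h$ satisfies the first inequality in (8).

*Construction of the multiplier.* Choose $d_n\in D_{b_n}$, and let $d=(\varphi,\beta)$ be a cluster point of this sequence. For $n>j$, repeated use of (14) gives

$$\Delta_j(d_n)\le\sum_{i=j}^{n-1}2^{i-j}\eta_i\le4^{-j}\min(\delta,\tau_j).$$

By lower semicontinuity,

$$\Delta_j(d)\le4^{-j}\min(\delta,\tau_j)\qquad\text{for all }j.\tag{15}$$

Since $b_j\le h$,

$$\Gamma(d)+z_d^*(b_j)=v(b_j)+\gamma_j+\Delta_j(d)\le v(h)+\gamma_j+\Delta_j(d).$$

Letting $j\to\infty$, we find $\Gamma(d)+z_d^*(h)\le v(h)$. The reverse inequality is (9). Thus $z_d^*$ is a multiplier at $h$.

*The support of $h$.* By (9) and (15),

$$v(-c)+c\,z_d^*(1)\le\Gamma(d)=W(0)+\Delta_0(d)\le a+\delta.$$

Hence $\int\varphi\,d\mu\le(a-v(-c)+\delta)/c$. By (15), part (i) of Lemma 2 applies to this one $d$ at every stage $j$. Therefore

$$K\mu\Big(\bigcup_jS_j\Big)\le\int\varphi\,d\mu+\sum_j\int_{S_j}(K-\varphi)\,d\mu\le\frac{a-v(-c)+\delta}{c}+\delta.$$

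The part of $\{h>0\}$ outside $\bigcup S_j$ has measure at most $\sum\eta_j\le\delta$. This gives the second inequality in (8), and proves the Proposition and the Theorem. ∎

**2.3.** We now examine the hypotheses. In (a)–(c) the constraint $g(x)\ge0$ is assumed feasible.

(a) (R″) *implies* (R₀). *Proof.* The convex cone generated by $g(X)-P$ is dense in $Z$. Otherwise some non-null $z^*$ would be non-positive on it; this $z^*$ would be non-negative on $P$ and would violate (R″). Hence $\lambda_nz_n\to1$ for suitable $\lambda_n>0$ and $z_n\le g(x_n)$. The convergence holds also in measure, so $\mu\{g(x_n)\le0\}\to0$.

(b) (R₀) *does not imply* (R″). *Proof.* Let $X$ be the set of functions of mean zero in $(L_p)$ on $[0,1]$, and let $g(x)=x$.

(c) (R₀) *is necessary in the following sense. Suppose that the first assertion of Theorem 1 holds for every concave program that has a bounded objective and the same set $g(X)-P$. Then $g$ satisfies* (R₀).

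*Proof.* On $X\times\{y\in Z:0\le y\le1\}$, maximize $\int\sqrt y\,d\mu$ subject to $g(x)-y\ge0$. Let $z^*$ be a multiplier for this program at an $\varepsilon$-correction $h$. Take a feasible maximizing sequence $(x_n,y_n)$ for the corrected program, and put $F_n=\{y_n=0\}$.

Evaluating the Lagrangian at $(x_n,y_n+s1_{F_n})$, $0<s\le1$, we get

$$\sqrt s\,\mu(F_n)-s\,z^*(1)\le o(1)\qquad(n\to\infty).$$

Since $s$ is arbitrary, $\mu(F_n)\to0$. Outside $F_n\cup\{h>0\}$ we have $g(x_n)\ge y_n>0$. This proves (R₀).

(d) *For a feasible program,* (F) *is necessary, and it does not follow from regularity and the existence of a solution.* *Proof.* A multiplier at $h$ gives $v(z)\le v(h)+z^*(z-h)<\infty$ for all $z$. For the second statement, let $w(t)=\log(1/t)$ in $(L_p)$, $1\le p<\infty$, and maximize $x_2$ subject to $x_1-x_2w\ge0$. Then (R″) holds and $v(0)=0$ is attained, but $v(w^2)=\infty$.

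(e) *The right side of* (4) *cannot be multiplied by a constant less than one.* *Proof.* For $\eta>0$, let $X=[-1,2\eta]$, $f(x)=x$ and $g(x)(t)=\eta t-x$. With $x_*=-1$ and $c=1$, the right side of (4) is $(1+2\eta)/\varepsilon$.

If $\mu\{h>0\}<\varepsilon<1$, the corrected solution $x_h$ lies in $[0,\eta]$. A multiplier therefore has integral $1$ and is carried by $\{t:\eta t+h(t)=x_h\}$. Up to a null set, this set lies in $\{h>0\}$. The essential supremum of the multiplier thus exceeds $1/\varepsilon$. Now let $\eta\to0$.

## 3. Applications.

**3.1.** A point of a convex set $A$ is a *support point* if some non-null $z^*$ attains its maximum over $A$ there.

**Theorem 2.** *Let $A$ be a closed convex subset of a Banach function space, with $A-P\subseteq A$, and let $z_0$ be a boundary point of $A$. For every $\varepsilon>0$ there is a support point $z_1$ of $A$ such that*

$$\|z_1-z_0\|<\varepsilon,\qquad\mu\{z_1\ne z_0\}<\varepsilon.$$

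The first inequality is the conclusion of Bishop and Phelps [5]; the second is what we add.

**Lemma 3.** *Let $A$ be as in Theorem 2. Suppose that $0\in A$ is not a support point, and let $e\in P\setminus A$. For every $\varepsilon>0$ there are $\lambda\in[0,1)$, an $\varepsilon$-correction $h$, and $z^*\ge0$ with $z^*(e)=1$, such that $z^*$ attains its maximum over $A$ at $\lambda e-h\in A$.*

*Proof.* Let $X=(-\infty,1]\times A$, $f(s,y)=s$ and $g(s,y)=y-se$. Then (F) holds, and (R″) holds because $0$ is not a support point. For $h\in P$, closedness gives

$$v(h)=\max\{s\le1:se-h\in A\}\ge0.$$

Since $e\notin A$, we have $v(h)<1$ when $\|h\|$ is small.

By Theorem 1 there is an $\varepsilon$-correction $h$ with $\lambda=v(h)<1$, and a $z^*\ge0$ such that

$$s+z^*(y-se+h)\le\lambda\qquad(s\le1,\ y\in A).$$

Taking $y=\lambda e-h$, with $s$ on either side of $\lambda$, gives $z^*(e)=1$. The inequality then reads $z^*(y)\le z^*(\lambda e-h)$. ∎

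*Proof of Theorem 2.* We may assume that $z_0=0$ and that it is not a support point. By Lemma 3, applied with $\varepsilon/2$, it suffices to find an $\varepsilon/2$-correction $e$ outside $A$.

Suppose that all $\varepsilon/2$-corrections lie in $A$. Apply 2.3(a) and Lemma 1 to the program $X=A$, $f=0$, $g(y)=y$. We obtain an $\varepsilon/2$-correction $b$ and a constant $c>0$ with $c-b\in A$. As $b\in A$, also $c/2\in A$. Now every $z\in Z$ satisfies

$$z\le\tfrac12\cdot\tfrac c2+\tfrac12\cdot2|z|1_{\{|z|>c/4\}}.$$

When $\|z\|$ is small, $2|z|1_{\{|z|>c/4\}}$ is an $\varepsilon/2$-correction, and so $z\in A$. Thus $0$ is interior to $A$, a contradiction. ∎

Lemma 3 also covers the vector maximum problem of [12], with no interior or core required of either orthant.

**Corollary.** *Let $Y$ and $Z$ be Banach function spaces, and let $f:X\to Y$, $g:X\to Z$ be concave. Assume that the set* (3) *is closed and that* (R″) *holds. Let $x_0$ be feasible, with $f(x_0)$ maximal among the feasible values of $f$. Then for every $\varepsilon>0$ there are $\varepsilon$-corrections $k\in Y$ and $h\in Z$, and a non-null $y^*\ge0$, such that*

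$$y^*[f(x)]+z^*[g(x)+h]$$

*has a non-negative saddle-point $(x_1,z_1^*)$ with $f(x_1)\ge f(x_0)-k$.*

*Proof.* With the sum of the norms, $Y\times Z$ is a Banach function space over the disjoint union of the two probability spaces, each given weight $1/2$. Let $A$ be the set (3), and put $w_0=(f(x_0),0)$.

If $w_0$ is a support point, its supporting functional $(y^*,z_1^*)$ is non-negative, and (R″) excludes $y^*=0$. In this case put $\lambda=0$, $k=0$, $h=0$. Otherwise apply Lemma 3, with $\varepsilon/2$, to $A-w_0$ and $e=(1,0)$; maximality ensures that $e\notin A-w_0$.

In either case a non-negative functional $(y^*,z_1^*)$ with $y^*\neq0$ supports $A$ at a point $(f(x_0)+\lambda-k,-h)$, where $\lambda\ge0$ and $k,h$ are $\varepsilon$-corrections. Choose $x_1$ such that $(f(x_1),g(x_1))$ dominates this point. Then, for all $x\in X$ and $z^*\ge0$,

$$y^*[f(x)]+z_1^*[g(x)+h]\le y^*[f(x_1)]\le y^*[f(x_1)]+z^*[g(x_1)+h].$$

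This is the saddle-point property. ∎

**3.2.** We show next that Theorem 1 fails in each of the non-normable spaces considered in [12].

(a) *The spaces $(s)$ and $(\ell_p)$, $0<p<1$.* Let $X=P$ and $g(x)=b-x$, where all $b_i>0$. For the two objectives below, the $i$-th coefficient of a multiplier at $h$ must be the $i$-th partial derivative of $f$ at $b+h$.

In the space $(s)$ of all sequences, take $f(x)=\sum2^{-i}x_i/(1+x_i)$, as in [12]. All the coefficients are then positive, whereas a continuous functional has only finitely many non-zero coefficients. In $(\ell_p)$, take $f(x)=\sum x_i^p$. The coefficients $p(b_i+h_i)^{p-1}$ are unbounded, which again excludes continuity.

(b) *The spaces $(L_p)$, $0<p<1$, and $(S)$ on $[0,1]$.* These spaces have no non-null continuous functionals, so it is natural to allow more multipliers. Call a measurable $\pi\ge0$ a *density multiplier at $h$* if

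$$f(x)+\int\pi\,[g(x)+h]\,dt\le v(h)$$

for every $x$ for which the integral is defined, the values $\pm\infty$ being allowed. Even these need not exist.

**Theorem 3.** *For each $0<p<1$ there is a program with constraints in $(L_p)$, and hence in $(S)$, such that $f$ and $g$ are affine, $f$ is bounded, $g(x_*)=1$ for some $x_*$, and there is no density multiplier at any measurable $h\ge0$ with $\mu\{h>0\}<(1-p)/5$.*

*Proof.* Define $\alpha$ by $1/\alpha=p+(1-p)/5$, so that $1<\alpha<1/p$. For $0\le s\le\frac12$, let $k_s(t)=(t-s)^{-\alpha}$ if $t>s$, and $k_s(t)=0$ otherwise. Then $k_s\in(L_p)$. Let $X$ be the set of finitely supported non-negative measures $x$ on $[0,\frac12]$ with total mass $|x|\le2$. Put

$$f(x)=|x|,\qquad w_x=\int k_s\,x(ds),\qquad g(x)=1-w_x,\qquad x_*=0.$$

Suppose that $\pi$ is a density multiplier at $h$, and that $E=\{h>0\}$ has measure less than $\frac12$. Write

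$$V=v(h),\qquad I=\int\pi(1+h)\,dt,\qquad U(s)=\int\pi k_s\,dt.$$

Since $w_x\ge|x|$ on $(\frac12,1]$, we have $V\le1$. Taking $x=0$ gives $I\le V$.

We claim that $U\ge1$ on $[0,\frac12]$. Suppose that $u=\inf U<1$. Point masses of size $2$ give $2(1-u)\le V-I$. Feasible measures satisfy $u|x|\le\int\pi w_x\,dt\le I$, so $uV\le I$. Together these imply $V\ge2$, which is false.

Let $x_n$ be a feasible maximizing sequence for the corrected program, and write $w_n=w_{x_n}$. Then

$$\int(U-1)\,dx_n+\int\pi(1+h-w_n)\,dt\le V-|x_n|\to0,\tag{16}$$

and both terms on the left are non-negative.

By Fatou's lemma the set $Q=\{s\in[0,\frac12]:U(s)\le2\}$ is closed. By (16), the mass of $x_n$ outside $Q$ tends to zero. Discarding this mass, we may assume that each $x_n$ is carried by $Q$. Applying (16) again and passing to a subsequence, we have $w_n\to1+h$ almost everywhere on $\{\pi>0\}$.

For $s\in Q$ and $0<\ell\le1-s$,

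$$\int_s^{s+\ell}\pi\,dt\le\ell^\alpha U(s)\le2\ell^\alpha.\tag{17}$$

As $\alpha>1$, Lebesgue's differentiation theorem shows that $\pi=0$ almost everywhere on $Q$.

Now let $t\notin Q$ be a point at which $w_n(t)\to1+h(t)$. Some point of $Q$ lies to the left of $t$; let $s_0$ be the nearest one. For $s_0<t'<t$ we have

$$w_n(t')\ge(t/t')^\alpha w_n(t),$$

and the right side has a limit greater than $1$. By feasibility, $(s_0,t)\subseteq E$ up to a null set.

It follows that $\pi$ is carried by countably many disjoint intervals $(s_j,s_j+\ell_j)$, with $s_j\in Q$ and $\sum\ell_j\le\mu(E)$. Put

$$F=[0,\tfrac12]\setminus\bigcup_j(s_j-\ell_j,s_j+\ell_j).$$

For $t\in(s_j,s_j+\ell_j)$ we have $\int_Fk_s(t)\,ds\le\ell_j^{1-\alpha}/(\alpha-1)$. Hence, by (17),

$$\tfrac12-2\mu(E)\le\mu(F)\le\int_FU(s)\,ds\le\frac{2}{\alpha-1}\sum_j\ell_j\le\frac{2\mu(E)}{\alpha-1}.$$

Thus $\mu(E)\ge(\alpha-1)/(4\alpha)=(1-p)/5$. ∎

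**3.3.** We turn to the economic question raised at the end of [12], that of dispensing with the interior point in Debreu's theorem on valuation equilibrium [8]. Theorem 2 applies directly to a closed convex production set with free disposal in $(L_p)$, $p\ge1$. It shows that every efficient plan agrees, outside a set of arbitrarily small measure, with a plan that maximizes profit at non-null continuous prices.

The existence of competitive equilibrium in such spaces is usually obtained from a properness assumption on preferences (Mas-Colell [15]). Without it there are approximate supporting prices (Aliprantis and Burkinshaw [1]), but non-existence of equilibrium can be generic (Araujo and Monteiro [2]). A correction on a small set restores exact existence. The proof combines the count of 1.5 with Bewley's finite-dimensional approximation [3] and Minty's monotonicity argument [16].

**Theorem 4.** *Let $Z=L_p(\mu)$, where $1<p<\infty$ and $1/p+1/q=1$. For $i=1,\dots,m$, let $u_i:P\to\mathbb R$ be continuous, quasi-concave and strictly increasing,³ and let $\omega_i\in P$ be positive almost everywhere. For every $\varepsilon>0$ there is an $\varepsilon$-correction $h$ such that the economy with endowments $\omega_i+h/m$ has a competitive equilibrium with prices in $L_q$. That is, there are $\pi\in L_q$, $\pi\ge0$, and $x_i\in P$ with $\sum x_i=\sum\omega_i+h$, such that each $x_i$ maximizes $u_i$ over*

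$$\{y\in P:\langle\pi,y\rangle\le\langle\pi,\omega_i+h/m\rangle\}.$$

*Proof.* Let $\omega=\sum\omega_i$. Divide all functions by $\omega$, and replace $\mu$ by the equivalent probability measure proportional to $\omega^p\,d\mu$. Sufficiently small corrections in the new space are $\varepsilon$-corrections in the old one. We may therefore assume that $\omega=1$.

Fix $K>1/\varepsilon$. Choose $0<\delta<\varepsilon$ so that $u_1(1+k)<u_1(2)$ whenever $k\ge0$ and $\|k\|\le\delta$. For $\pi\in L_q$ put

$$r=\|(\pi-K)^+\|_q,\qquad\Psi(\pi)=\delta\sqrt{1+r^2}.$$

The function $\Psi$ is convex and continuous, and it has the continuous gradient

$$H(\pi)=\frac{\delta r}{\sqrt{1+r^2}}\Big(\frac{(\pi-K)^+}{r}\Big)^{q-1},$$

understood as $0$ when $r=0$. We have

$$\|H(\pi)\|_p\le\delta,\qquad\langle\pi,H(\pi)\rangle\ge\delta(r-1).\tag{18}$$

If $\pi\ge0$ and $\int\pi\,d\mu=1$, then $\mu\{\pi>K\}\le1/K$, so $H(\pi)$ is an $\varepsilon$-correction.

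*Finite economies.* Let $\mathcal P$ be a finite partition of $T$ into sets of positive measure. Consider $\mathcal P$-measurable bundles, and $\mathcal P$-measurable prices $\pi\ge0$ with $\int\pi\,d\mu=1$. Give consumer $i$ the positive income

$$I_i(\pi)=\langle\pi,\omega_i+H(\pi)/m\rangle.$$

Restrict consumption to $0\le y\le L$, where the constant $L$ exceeds all values of $1+H(\pi)$ on this price simplex.

Total demand minus $1+H(\pi)$ is then an upper semicontinuous correspondence with non-empty compact convex values. Each of its elements has non-positive value at $\pi$. By the Gale–Nikaido–Debreu lemma ([9], 5.6), such a correspondence contains a non-positive vector at some price. We obtain a price $\pi^{\mathcal P}$ and demands $x_i^{\mathcal P}$ with

$$\sum_ix_i^{\mathcal P}\le1+H(\pi^{\mathcal P}).$$

For every $\mathcal P$-measurable $y\ge0$,

$$u_i(y)>u_i(x_i^{\mathcal P})\quad\text{implies}\quad\langle\pi^{\mathcal P},y\rangle\ge I_i(\pi^{\mathcal P}).\tag{19}$$

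Otherwise, for small $\theta>0$ and then sufficiently small $s>0$, the bundle $\theta y+(1-\theta)(x_i^{\mathcal P}+s)$ would be affordable, bounded by $L$, and strictly better than $x_i^{\mathcal P}$.

By the choice of $\delta$, (19) applies with $i=1$ and $y=2$. Hence $\langle\pi^{\mathcal P},H(\pi^{\mathcal P})\rangle\le2m$, and (18) gives

$$\|\pi^{\mathcal P}\|_q\le K+1+2m/\delta.$$

*Passage to the limit.* Direct the partitions by refinement. Along a subnet, $\pi^{\mathcal P}\to\pi$, $H(\pi^{\mathcal P})\to h$ and $x_i^{\mathcal P}\to x_i$ weakly, and $\langle\pi^{\mathcal P},H(\pi^{\mathcal P})\rangle$ tends to a number $w$. Then $\pi\ge0$, $\int\pi\,d\mu=1$, $x_i\ge0$ and $\sum x_i\le1+h$.

Suppose that $y\in P$ and $u_i(y)>\gamma>u_i(x_i)$. The set $\{u_i\ge\gamma\}$ is weakly closed, so eventually $u_i(x_i^{\mathcal P})<\gamma$. The conditional expectations of $y$ with respect to $\mathcal P$ converge to $y$ in norm, and they have the same value as $y$ at $\pi^{\mathcal P}$. Thus (19) yields

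$$u_i(y)>u_i(x_i)\quad\text{implies}\quad\langle\pi,y\rangle\ge\langle\pi,\omega_i\rangle+w/m.\tag{20}$$

Taking $y=x_i+s$ and letting $s\downarrow0$ gives $\langle\pi,x_i\rangle\ge\langle\pi,\omega_i\rangle+w/m$. Summing over $i$, we find $w\le\langle\pi,h\rangle$.

On the other hand, $\Psi$ is weakly lower semicontinuous. Passing to the limit in the gradient inequality at $\pi^{\mathcal P}$, we obtain

$$\Psi(\rho)\ge\Psi(\pi)+\langle\rho,h\rangle-w\qquad(\rho\in L_q).$$

The choice $\rho=\pi$ now shows that $w=\langle\pi,h\rangle$. The inequality then says that $h$ is a subgradient of $\Psi$ at $\pi$. Hence $h=H(\pi)$, which is an $\varepsilon$-correction.

It follows also that each $x_i$ costs exactly the positive amount $\langle\pi,\omega_i+h/m\rangle$. If a strictly better bundle $y$ were affordable, then $\theta y$, with $\theta<1$ close to $1$, would contradict (20). Hence $x_i$ is optimal in its budget set.

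Finally, the remainder $1+h-\sum x_i\ge0$ has value zero. It must vanish, since otherwise adding it to $x_1$ would give a better affordable bundle. ∎

## FOOTNOTES

¹ For a $\sigma$-finite measure $\nu$ and $1\le p<\infty$, choose $u>0$ of norm one in $L_p(\nu)$ and put $d\mu=u^p\,d\nu$. Then $z\mapsto z/u$ is an order-preserving isometry onto $L_p(\mu)$. In $(\ell_p)$, a sufficiently small correction leaves any prescribed finite set of constraints unchanged.

² The argument in section 3.1 of [12] needs a sequence bounded away from zero, and $(\ell_p)$ contains none. In fact, by Baire's theorem, a closed convex set with a non-empty core in a complete metric linear space has a non-empty interior.

³ That is, $u_i(y)>u_i(x)$ whenever $y\ge x\ge0$ and $y\ne x$. The preferences need not have a concave representation.
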